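# Active Learning of Smooth Functions in Heteroscedastic Noise: Local Minimax Rates for Arbitrary Variance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of actively learning a regression function of known Hölder smoothness $\beta$ on the unit cube. The observations are Gaussian or bounded, they can be repeated at the same point, and their variance is an unknown measurable function. We give an incremental algorithm and an explicit functional of the variance function. For every variance function and every sample size, the algorithm's mean squared error, measured in a prescribed $L_p$ norm over the domain, is at most a constant times this functional. The bound is minimax optimal up to a constant factor, without logarithms, on the class obtained by shuffling the variances inside cells at the attained resolution (and, for bounded noise, perturbing them by the attained accuracy).

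Two consequences separate this problem from its finite counterpart. First, there are classes of variance functions on which active learning converges polynomially faster than every passive design. Second, for Gaussian noise, the loss of a learner who knows the variances can be matched up to a constant, uniformly over a Hölder ball of variance functions of smoothness $\gamma$, if and only if $\gamma\ge2\beta$.

*Key words:* active learning, heteroscedastic noise, nonparametric regression, sequential allocation, local minimax rates

---

## 1. Introduction

Consider the task of mapping the thickness of a coating over a large plate. The thickness varies smoothly, but the precision of the gauge does not. It depends on the roughness of the exact spot measured and on the settings of the instrument, and it may differ by orders of magnitude between neighboring spots. An engineer with a limited budget can use this in two ways. She can give more measurements to the noisier regions. She can also search each small region for an unusually quiet spot and then measure there repeatedly.

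The first device was studied by Antos, Grover and Szepesvári [2] for finitely many unrelated options. There, the optimal rule for known variances samples each option in proportion to its variance. Its largest mean squared error after $n$ trials is $\Sigma^2/n$, where $\Sigma^2$ is the sum of the variances. They showed that this loss can be approached without knowing the variances, and they proposed nonparametric models as a next step. The second device appears only when options share information, and it changes the answer.

The formal problem is as follows. An *option* is a pair $o=(x,z)\in[0,1)^d\times[0,1)^{d'}$, consisting of a location $x$ and a setting $z$ that affects only the noise. We allow $d'=0$, which is ordinary regression. An *instance* assigns to each option, measurably, a distribution with mean $f(x)$ and finite variance $v(o)$.

We assume that $f$ lies in the Hölder ball $\mathcal F$ of order $\beta>0$. This means that its partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by one, and those of the top order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one. No regularity is assumed of $v$. We treat two noise models, distinguished by a parameter $b$:

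- *Gaussian noise* ($b=0$): all the distributions are normal.
- *Bounded noise* ($b=1$): the distributions are arbitrary laws on $[-1,1]$.

In each trial the learner picks an option, possibly an earlier one, and receives an independent observation from it. After $n$ trials it outputs an estimate $\hat f_n$. For a fixed $p\in[1,\infty]$, its loss is

$$L_n=\Big\|\,x\mapsto \mathbb E\big[(\hat f_n(x)-f(x))^2\big]\Big\|_p .$$

For $p=\infty$ we take the supremum, which is the loss of [2]. For $p=1$ this is the integrated squared error. A learner is *passive* if it chooses all its options, possibly at random, before seeing any observation.

Let $Q\subseteq[0,1)^d$ be a dyadic cube with side $h_Q$ and volume $|Q|$, and put $\varepsilon_Q=h_Q^\beta$. The *options of $Q$* are those with $x\in Q$. To learn $f$ at the resolution of $Q$, one needs a value of $f$, accurate to $\varepsilon_Q$, in each cube of about that size. With Gaussian noise and known variances, one would measure at the quietest option of $Q$, at a cost of about

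$$m_Q^*=1+\varepsilon_Q^{-2}\inf_Q v$$

observations.

When $v$ is unknown, a quiet option must first be found. Let $U_Q$ be the variance of a uniformly random option of $Q$, and suppose we settle for variance at most $s$. About $1/\mathbb P(U_Q\le s)$ candidates must be examined. Examining one of variance $u$ takes about $1+b/\max(u,s)$ observations, because bounded noise can hide its variance in rare outliers. This suggests the definitions

$$\Lambda_Q(s)=\frac{\mathbb E\left[1+b/\max(U_Q,s)\right]}{\mathbb P(U_Q\le s)},\qquad m_Q=\inf_{s>0}\left\{\Lambda_Q(s)+\frac{s}{\varepsilon_Q^2}\right\}. \tag{1}$$

The two terms of $m_Q$ are the cost of searching and the cost of averaging. If $v=\sigma^2$ throughout $Q$, then $m_Q$ is of order $1+b/\varepsilon_Q+\sigma^2/\varepsilon_Q^2$, and we recover allocation proportional to the variance.

By a *partition* we always mean a finite partition into dyadic cubes. For a partition $\mathcal T$ of $[0,1)^d$, let $m(\mathcal T)=\sum_{Q\in\mathcal T}m_Q$, and let $\varepsilon_{\mathcal T}$ be the function equal to $\varepsilon_Q$ on each $Q\in\mathcal T$. Define

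$$R(v,N)=\min\left\{\|\varepsilon_{\mathcal T}^2\|_p:\ m(\mathcal T)\le N\right\}, \tag{2}$$

with $R(v,N)=1$ if no partition is feasible.

We show that a single incremental algorithm attains (2), up to a constant factor, for all $v$ and $n$. It knows $\beta$, $p$ and the noise model, but nothing about $v$ or the horizon. We also show that (2) is the local minimax loss, in a sense made precise in Section 3.

## 2. The Algorithm

Fix an integer $r>d/\beta$ such that $r\ge4$, and $r\ge4p$ if $p<\infty$. A *pair* consists of two observations $Y,Y'$ from one option. We write $\bar W_t$ for the average of $(Y-Y')^2/2$ over the first $t$ pairs of that option. The subcubes of $Q$ *at depth $k$* are its dyadic subcubes of side $2^{-k}h_Q$.

The first procedure produces one accurate value of $f$ in a given cube.

**Procedure SEARCH$(Q)$**

Let $M$ be the least power of two with $M\ge\max(8r,\,b/\varepsilon_Q)$. Repeat the following *stage*:

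1. Set $s=M\varepsilon_Q^2$ and $\ell=1+b/s$.
2. While fewer than $M$ pairs have been used in this stage:
   - Draw a new candidate $(X,Z)$ uniformly from the options of $Q$.
   - For $t=1,2,4,\dots,M$, bring its number of pairs to $t$. Discard it as soon as
   $$\bar W_t>\big(3-\min\{1,(\ell/t)^{1/4}\}\big)s .$$
   - If it was not discarded, take $M$ fresh observations from it, and return $X$ and their mean $\hat y$.
3. Double $M$.

The threshold rises slowly from $2s$ towards $3s$. This makes late discards unlikely for every candidate, even one whose variance is close to the threshold.

With bounded noise, a small region whose options are slow to discard can delay the search in every cube that contains it. The second procedure avoids this by also searching in random subcubes.

**Procedure RACE$(Q)$**

1. For each $k\ge0$, order the subcubes of $Q$ at depth $k$ uniformly at random. Attach an independent copy of SEARCH to each of them.
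2. In each step, give one observation to a copy that minimizes $(t+1)(k+1)^2i^2$. Here $k$ is its depth, $i\ge1$ is its rank in the ordering, and $t$ is the number of observations it has received.
3. Return the output of the first copy to finish.

We call the main algorithm SQUARE (search for quiet options and refine). The integer $k_0=k_0(d,\beta)$ comes from Lemma 2 below.

**Algorithm SQUARE**

Attach an independent copy of RACE to every dyadic cube $Q$, and let $t_Q$ be the number of observations it has received. In each trial, give one observation to an unfinished cube that maximizes

$$\varepsilon_Q^2\left(\frac{|Q|}{t_Q+1}\right)^{1/p}.$$

Call $Q$ *ready* if all its subcubes at depth $k_0$ have finished. In that case, let $\hat f_Q$ be the least-squares polynomial of degree at most $\lceil\beta\rceil-1$ fitted to their outputs. Predict $\hat f_n(x)=\hat f_Q(x)$, where $Q$ is the smallest ready cube containing $x$. Predict $0$ if there is no such cube.

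Only finitely many copies have been started at any time.

## 3. Main Results

Below, $c$ and $C$ denote positive constants that depend only on $d,\beta,p$, and on $\alpha$ or $\gamma$ where these occur. Any further dependence is shown by a subscript.

A learner designed for one particular $v$ can go straight to its quiet options. A lower bound that accounts for the search must therefore hide their positions.

Given a partition $\mathcal T$, call $\tilde v$ a *shuffle* of $v$ if $\tilde v$ and $v$ have the same distribution on the options of each $Q\in\mathcal T$. Let $\mathcal U(v,\mathcal T)$ be the set of instances of the given noise model whose variance function $v'$ satisfies

$$|v'-\tilde v|\le b\,\varepsilon_{\mathcal T}\quad\text{for some shuffle }\tilde v\text{ of }v .$$

For Gaussian noise, $v'$ is thus exactly a shuffle of $v$. The main result is the following theorem.

**Theorem 1.** *In either noise model there are constants $A,c,C$ with the following property. Let $v$ be any finite, nonnegative Borel function, with $v\le1$ in the bounded model. Let $n\ge1$ and $R=R(v,An)$.*

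*(a) SQUARE has $L_n\le CR$ on every instance with variance function $v$.*

*(b) There is a partition $\mathcal T$ with $\|\varepsilon_{\mathcal T}^2\|_p\le CR$ such that*

$$cR\ \le\ \inf_{\text{learners}}\ \sup_{\mathcal U(v,\mathcal T)}L_n\ \le\ \sup_{\mathcal U(v,\mathcal T)}L_n(\mathrm{SQUARE})\ \le\ CR .$$

The learners in (b) may depend on $n$, $v$ and $\mathcal T$. Hence knowing the distribution of the variances in every cell, at the resolution at which $f$ is being learned, is worth only a constant factor.

The next result shows that heteroscedasticity can make active learning faster in rate. As noted in [2], this does not happen on a fixed finite domain.

**Theorem 2.** *(a) Let the noise be Gaussian, let $p=\infty$, and consider all instances with $\int v\le1$. The minimax loss is of order $n^{-2\beta/(2\beta+d)}$, and SQUARE attains it. Every passive learner has worst-case loss at least $cn^{-2\beta/(2\beta+2d)}$.*

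*(b) Let $d'\ge1$ and $\alpha>1$. In either noise model and for any $p$, consider all instances such that*

$$\big|\{z:v(x,z)\le u\}\big|\ge u^\alpha\qquad\text{for all }x\text{ and }0\le u\le1 .$$

*Every passive learner has worst-case loss at least $cn^{-2\beta/(2\beta+d)}$, whereas SQUARE has*

$$L_n\le Cn^{-2\beta/(\nu+d)},\qquad \nu=2\beta\,\frac{\alpha+b}{\alpha+b+1}<2\beta .$$

*For Gaussian noise this rate is minimax optimal.*

Finally, we determine when ignorance of the variances costs only a constant factor. Let $L_n^*(v)$ be the minimax loss over $f\in\mathcal F$ for active learners who know $v$. Let $\mathcal V^\gamma$ consist of the restrictions to $[0,1)^d$ of the nonnegative functions in the Hölder ball of order $\gamma>0$ on $\mathbb R^d$.

**Theorem 3.** *Let the noise be Gaussian and let $d'=0$.*

*(a) If $\gamma\ge2\beta$, then SQUARE has $L_n\le CL_n^*(v)$ for all $v\in\mathcal V^\gamma$, $f\in\mathcal F$ and $n\ge1$.*

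*(b) If $\gamma<2\beta$, then for every learner and every $n$ there are $v\in\mathcal V^\gamma$ and $f\in\mathcal F$ with*

$$L_n\ge c\,n^{\rho}L_n^*(v),\qquad \rho=\frac{2\beta\,(2\beta-\gamma)}{d\,(2\beta+\gamma+d)} .$$

*(c) If $\gamma<2\beta$, $\gamma\le2$ and $p=\infty$, then this exponent is exact: SQUARE has $L_n\le Cn^\rho L_n^*(v)$ for all $v\in\mathcal V^\gamma$, $f\in\mathcal F$ and $n\ge1$.*

Theorem 1 is proved in Section 4, and Theorems 2 and 3 are derived in Section 5. We start with an outline.

SEARCH$(Q)$ has error of order $\varepsilon_Q$ and running time of order $m_Q$ (Lemma 4). RACE makes the coarse cubes geometrically cheaper than any partition below them (Lemma 5), so no logarithm is lost in summing over scales. The allocation rule then acts as a greedy solution of the knapsack problem (2).

For the lower bound, we hide one sign in each cube of a critical partition. To recover that sign, a learner must either average many noisy observations or obtain an informative observation from a quiet option. The two terms of (1) bound the costs of these two routes.

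## 4. Proof

Section 4.1 collects elementary facts, and Section 4.2 analyzes the two procedures. Sections 4.3 and 4.4 prove the two parts of Theorem 1.

### 4.1. Preliminaries and notation

A cube of side $2^{-j}$ has *level* $j$. For a random variable $\xi$ we write $\|\xi\|_{(q)}=(\mathbb E|\xi|^q)^{1/q}$. For $p<\infty$ put

$$w_Q=|Q|\,\varepsilon_Q^{2p},\qquad w(\mathcal T)=\sum_{Q\in\mathcal T}w_Q=\|\varepsilon_{\mathcal T}^2\|_p^p,\qquad D=2^{d+2\beta p}.$$

The parent of $Q$ has weight $Dw_Q$.

**Lemma 1.** *(i) We have $m_Q\ge1+2b/\varepsilon_Q$ and $\Lambda_Q(m_Q\varepsilon_Q^2/2)\ge m_Q/2$. If $s>m_Q\varepsilon_Q^2$, then $\Lambda_Q(s)\le m_Q$.*

*(ii) If $\mathcal T$ is a partition of $Q$, then $m_Q\le2\max_{B\in\mathcal T}m_B$.*

*(iii) If $|v'-v|\le b\varepsilon_Q$ on the options of $Q$, then $m_Q(v')\le3m_Q(v)$.*

*Proof.* The function $\Lambda_Q$ is nonincreasing, and $\Lambda_Q(s)\ge1+b/s$. Together with (1), this gives (i).

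For (ii), take $M>\max_Bm_B$ and $s=M\varepsilon_Q^2$. By (i), $\Lambda_B(s)\le M$ for every $B$. The numerator and denominator of $\Lambda_Q(s)$ are volume-weighted averages of those of the $\Lambda_B(s)$. Hence $\Lambda_Q(s)\le M$ and $m_Q\le2M$.

For (iii), only $b=1$ needs an argument. Put $s'=s+\varepsilon_Q$. Then $v\le s$ implies $v'\le s'$, and $\max(v,s)\le2\max(v',s')$. It follows that $m_Q(v')\le2m_Q(v)+1/\varepsilon_Q$, and (i) finishes the proof. □

**Lemma 2.** *There is $k_0=k_0(d,\beta)$ with the following property. Take one point $x_i$ in each subcube of $Q$ at depth $k_0$, and any reals $y_i$. Then the least-squares polynomial $\hat f_Q$ satisfies, for all $f\in\mathcal F$,*

$$\sup_Q|\hat f_Q-f|\le C\Big(\varepsilon_Q+\max_i|y_i-f(x_i)|\Big).$$

*Proof.* By equivalence of norms and scaling, polynomials $P$ of the given degree satisfy $\sup_Q\|\nabla P\|\le Ch_Q^{-1}\sup_Q|P|$. For large $k_0$ this gives $\sup_Q|P|\le2\max_i|P(x_i)|$.

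A Taylor polynomial $P_f$ of $f$ is within $C\varepsilon_Q$ of $f$ on $Q$. The vector of values of $\hat f_Q-P_f$ at the $x_i$ is an orthogonal projection of $(y_i-P_f(x_i))_i$. Now apply the last inequality to $\hat f_Q-P_f$. □

The next lemma is proved in Appendix A.

**Lemma 3.** *There is an absolute constant $K_0$ such that, in either model, the following hold for an option of variance $u$, any $s>0$, and $\ell=1+b/s$.*

*(i) If $u\le s$, then $\mathbb P(\sup_t\bar W_t>2s)\le1/2$.*

*(ii) If $u\le K_0s$ and $0<\delta\le1$, then $\mathbb P(|\bar W_t-u|\ge\delta s)\le2e^{-c\delta^2t/\ell}$.*

*(iii) If $u\ge K_0s$, then $\mathbb P(\bar W_t\le6s)\le\big(1+u/(2s\ell)\big)^{-t/4}$.*

We may suppose that all copies of the procedures have been run to completion in advance, on independent observations. The allocation rules only decide how much of each run is seen.

### 4.2. Bounds on the cost of a single cube

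**Lemma 4.** *The number $T$ of observations used by SEARCH$(Q)$ satisfies $\|T\|_{(q)}\le C_qm_Q$ for all $q\ge1$. Its output satisfies $\|\hat y-f(X)\|_{(r)}\le C\varepsilon_Q$.*

*Proof.* We begin with the running time. Fix a stage and a candidate of variance $u$. Let $\tau$ be the number of pairs the candidate uses if it is discarded, and let $\tau=0$ if it is accepted. We claim that

$$\mathbb E[\tau]\le C\big(1+b/\max(u,s)\big). \tag{3}$$

Suppose first that $u\le K_0s$. A candidate discarded at $t\ge2\ell$ has passed the check at $t/2$, so

$$\bar W_t-\bar W_{t/2}>(2^{1/4}-1)(\ell/t)^{1/4}s .$$

One of these two averages then differs from $u$ by at least half the right-hand side. By Lemma 3(ii), this has probability at most $4e^{-c\sqrt{t/\ell}}$. Summing over powers of two gives

$$\mathbb E[\tau]\le2\ell+\sum_{t\ge2\ell}4t\,e^{-c\sqrt{t/\ell}}\le C\ell,$$

which implies (3).

Suppose next that $u>K_0s$, and put $y=u/(2s\ell)$. By Lemma 3(iii), again summing over powers of two,

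$$\mathbb E[\tau]\le1+\sum_{t\ge2}t(1+y)^{-t/8}\le C(1+1/y)\le C(1+b/u).$$

This proves (3).

By Lemma 3(i), a random candidate is accepted with probability at least $\mathbb P(U_Q\le s)/2$. In an infinite sequence of independent candidates, the expected number of pairs spent before the first accepted one is therefore at most $C\Lambda_Q(s)$. The stage fails only if that number is at least $M$. By Markov's inequality and Lemma 1(i), a stage with $M>m_Q$ fails with probability at most $C_1m_Q/M$, where we may take $C_1\ge1$.

Let $M^*$ be the first stage size that is at least $2C_1m_Q$. Lemma 1(i) gives $M^*\le Cm_Q$. The stages are independent, so the $i$ stages starting from $M^*$ all fail with probability at most $2^{-i(i+1)/2}$. A run that ends at stage $M$ uses at most $10M$ observations. The moment bounds on $T$ follow.

We turn to the error. Let $M$ and $s$ belong to the final stage, and let $u$ be the variance of the accepted candidate. The last $M$ observations are fresh. By the Gaussian moment formula or by Bernstein's inequality, their mean has conditional $r$th absolute central moment at most

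$$C\big((u/M)^{r/2}+(b/M)^r\big)\le C\varepsilon_Q^r\big(1+(u/s)^{r/2}\big).$$

It remains to bound $\mathbb E[(u/s)^{r/2}]$.

In each stage, at most one candidate passes the check at $t=M/2$, since such a candidate uses $M$ pairs. To be accepted, its last $M/2$ pairs must have average at most $6s$. Lemma 3(iii) therefore gives

$$\mathbb E\big[(u/s)^{r/2}\big]\le K_0^{r/2}+\sum_M\ \sup_{u\ge K_0s}\ (u/s)^{r/2}\Big(1+\frac{u}{2s\ell}\Big)^{-M/8},$$

where the sum is over the stage sizes.

For Gaussian noise we have $\ell=1$ and $M\ge8r$, so the summand is at most $2^{r/2}2^{-M/16}$. For bounded noise only $s\le u\le1$ matters, so $s\ell\le2$. The summand is then at most

$$\sup_u\,(u/s)^{r/2}e^{-Mu/40}\le C(Ms)^{-r/2}=C(M\varepsilon_Q)^{-r},$$

and $M\ge1/\varepsilon_Q$. In both cases the sum is bounded by a constant. □

Let $T_Q$ be the number of observations used by RACE$(Q)$.

**Lemma 5.** *The output of RACE$(Q)$ satisfies $X\in Q$ and $\|\hat y-f(X)\|_{(r)}\le C\varepsilon_Q$. For every partition $\mathcal T$ of $Q$ and every $q\ge1$,*

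$$\|T_Q\|_{(q)}\le C_q\sum_{B\in\mathcal T}\big(|B|/|Q|\big)^{1/2}m_B. \tag{4}$$

*Proof.* Bound the $r$th power of the error by the sum of the corresponding powers over all copies. By Lemma 4, its expectation is at most $C\varepsilon_Q^r\sum_k2^{kd-k\beta r}$. This series converges because $r>d/\beta$.

Let $S$ be the sum in (4). Since $\sum_{k\ge0}1/(2(k+1)^2)<1$, there is a depth $k$ at which $\mathcal T$ has at least $2^{kd}/(2(k+1)^2)$ cubes. At least half of these cubes satisfy

$$m_B\le4(k+1)^22^{-kd/2}S .$$

Let $I$ be the smallest rank of such a cube. It is stochastically dominated by a geometric variable of mean $4(k+1)^2$. Let $T'$ be the running time of the corresponding copy of SEARCH.

Every step of the race has key at most $T'(k+1)^2I^2$. Hence the copy of depth $k'$ and rank $i'$ receives at most $T'(k+1)^2I^2/((k'+1)^2i'^2)$ observations. Summing over $k'$ and $i'$ gives $T_Q\le3(k+1)^2I^2T'$. Applying Lemma 4 conditionally on the orderings, we obtain

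$$\|T_Q\|_{(q)}\le C_q(k+1)^82^{-kd/2}S\le C_qS .\qquad\square$$

### 4.3. Bounding the loss: proof of Theorem 1(a)

We prove the bound for every value of the constant $A$, since this will be needed later.

**Proposition 1.** *For every $A\ge1$, SQUARE satisfies $L_n\le C_AR(v,An)$.*

*Proof.* Put $\zeta_Q=\varepsilon_Q^{-1}\sup_Q|\hat f_Q-f|$. Lemmas 2 and 5 give $\|\zeta_Q\|_{(r)}\le C$. Since

$$|\hat f_n(x)-f(x)|\le1+\sum_{Q\ni x}\varepsilon_Q\zeta_Q,$$

we always have $L_n\le C$. We may therefore assume that some partition $\mathcal T$ attains the minimum in (2) for $N=An$.

For $k\ge0$, let $\mathcal A_k$ be the set of cubes $Q$ such that every cube of $\mathcal T$ meeting $Q$ has side at most $2^{-k}h_Q$. By (4),

$$\sum_{Q\in\mathcal A_k}\|T_Q\|_{(q)}\le C_q\sum_{B\in\mathcal T}m_B\sum_{i\ge k}2^{-id/2}\le C_q2^{-kd/2}An. \tag{5}$$

Let $\kappa$ be the least $k$ with $\sum_{Q\in\mathcal A_k}T_Q\le n/2$. By Markov's inequality,

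$$\mathbb P(\kappa>k)\le C_{q,A}\,2^{-kdq/2}\qquad\text{for every }q\ge1. \tag{6}$$

*The case $p=\infty$.* Write $R(v,An)=2^{-2\beta j}$, so that all cubes of $\mathcal T$ have level at least $j$. Every cube of level at most $j-\kappa$ then belongs to $\mathcal A_\kappa$. The algorithm serves the largest cubes first, so all these cubes have finished by trial $n$.

Let $\zeta_i$ be the value of $\zeta_Q$ for the level-$i$ cube containing $x$, and put $\zeta_{-1}=1$. Then

$$|\hat f_n(x)-f(x)|\le\sum_{i\ge-1}2^{-i\beta}\,\zeta_i\,\mathbb I_{\{\kappa\ge j-k_0-i\}} .$$

By Hölder's inequality and (6) with $q$ large, the $\|\cdot\|_{(2)}$ norm of the right-hand side is at most

$$C\sum_i2^{-i\beta}\,\mathbb P(\kappa\ge j-k_0-i)^{1/4}\le C_A2^{-j\beta}.$$

*The case $p<\infty$.* A cube outside $\mathcal A_k$ either lies inside a cube of $\mathcal T$, or is an ancestor of one by fewer than $k$ generations. Hence

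$$\sum_{Q\notin\mathcal A_k}w_Q\le C_2D^kw(\mathcal T). \tag{7}$$

Put $\lambda_k=2C_2D^kw(\mathcal T)/n$. The algorithm maximizes the index $w_Q/(t_Q+1)$. The number of trials in which this maximum is at least $\lambda_\kappa$ is at most

$$\sum_Q\min(T_Q,\,w_Q/\lambda_\kappa)\le n/2+n/2=n .$$

The maximum never increases. So after $n$ trials every unfinished cube has $w_Q<\lambda_\kappa T_Q$, and therefore

$$w_Q\le D^\kappa\min(w_Q,\lambda_0T_Q). \tag{8}$$

If $B$ is the smallest ready cube containing $x$, then its child containing $x$ is not ready. Thus $B$ has an unfinished subcube at depth $k_0+1$. If no ready cube contains $x$, then the error at $x$ is at most one and some cube of level $k_0$ is unfinished.

For a cube $Q$, let $\bar\zeta_Q=\zeta_B$, where $B$ is the ancestor of $Q$ by $k_0+1$ generations. Let $\bar\zeta_Q=1$ if there is no such ancestor. We have shown that

$$\int|\hat f_n-f|^{2p}\le D^{k_0+1}\sum_{Q\text{ unfinished}}w_Q\,\bar\zeta_Q^{2p}.$$

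Now use Jensen's inequality, (8) and Hölder's inequality, followed by (5)–(7) and $r\ge4p$:

$$
\begin{aligned}
L_n^p&\le C\,\|D^\kappa\|_{(4)}\sum_Q\big\|\min(w_Q,\lambda_0T_Q)\big\|_{(4)}\,\big\|\bar\zeta_Q^{2p}\big\|_{(2)}\\
&\le C_A\Big(\sum_{Q\notin\mathcal A_0}w_Q+\lambda_0\sum_{Q\in\mathcal A_0}\|T_Q\|_{(4)}\Big)\le C_A\,w(\mathcal T).\qquad\square
\end{aligned}
$$

### 4.4. The lower bound: proof of Theorem 1(b)

From now on, $A=100$ if $p=\infty$ and $A=200D$ otherwise. We first choose the partition.

**Lemma 6.** *Let $(m_Q)$ be any numbers that are at least one and satisfy Lemma 1(ii). Let $R$ be the corresponding value of (2) at $N=An$. Then there is a partition $\mathcal T$ with the following properties.*

*(i) $\|\varepsilon_{\mathcal T}^2\|_p\le CR$.*

*(ii) If the numbers $n_Q\ge0$ ($Q\in\mathcal T$) sum to $n$, and $E$ is the union of the cubes with $n_Q\le m_Q/100$, then $\|\varepsilon_{\mathcal T}^2\,\mathbb I_E\|_p\ge cR$.*

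*(iii) Either $R\ge c$, or there is a partition $\mathcal T^+$, coarser than $\mathcal T$, with $m(\mathcal T^+)\le Cn$ and $\|\varepsilon_{\mathcal T^+}^2\|_p\le CR$.*

*Proof.* Let $p=\infty$ and $R=2^{-2\beta j}$. Let $\mathcal T$ and $\mathcal T^+$ consist of all cubes of levels $j+1$ and $j$, respectively. By minimality, $m(\mathcal T)>100n$, which gives (ii). If $j>0$, then Lemma 1(ii) gives $m(\mathcal T^+)\le2N$.

Now let $p<\infty$ and $\lambda=R^p/N$. Let $\mathcal T$ consist of the maximal cubes with $w_Q<\lambda m_Q$. These form a finite partition because $m_Q\ge1$.

We first show that $w(\mathcal T)\le3R^p$, which is (i). This is clear if $R=1$. Otherwise, let $\mathcal S$ attain the minimum in (2). The cubes of $\mathcal T$ that lie inside cubes of $\mathcal S$ have total weight at most $w(\mathcal S)=R^p$. Every other cube of $\mathcal T$ is a union of cubes of $\mathcal S$. By Lemma 1(ii), these other cubes have total weight at most $2\lambda m(\mathcal S)\le2R^p$.

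Next we show that $w(\mathcal T)\ge R^p/D$ and that (iii) holds. If $\mathcal T$ consists of the unit cube alone, then $w(\mathcal T)=1$ and $R^p\ge1/3$, so both claims hold. Otherwise, let $\mathcal T^+$ consist of the maximal parents of cubes of $\mathcal T$. These satisfy $w_Q\ge\lambda m_Q$, so

$$w(\mathcal T^+)\le Dw(\mathcal T),\qquad m(\mathcal T^+)\le Dw(\mathcal T)/\lambda .$$

This proves (iii). If we had $w(\mathcal T)<R^p/D$, then $\mathcal T^+$ would be feasible in (2) with a value below $R$, which is impossible.

Finally, the cubes outside $E$ have total weight at most $100\lambda n=R^p/(2D)$. This gives (ii). □

Fix a smooth function $\varphi$ with values in $[0,1]$, supported in the open unit cube and equal to one on the central cube of side $1/2$. Let $\varphi_Q$ be its copy rescaled to $Q$. There is a constant $0<c_0\le1/4$ such that, for every partition $\mathcal T$ and all signs $\omega_Q=\pm1$,

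$$f_\omega=c_0\sum_{Q\in\mathcal T}\omega_Q\,\varepsilon_Q\,\varphi_Q\in\mathcal F .$$

For two points in different cubes, the Hölder condition follows by passing through the boundaries of the cubes, where all derivatives vanish.

In what follows, the signs are independent and uniform. The noise is determined by a random *environment* that is independent of the signs.

Suppose that, for each cube $Q$ in a family with union $E$, every estimate of $\omega_Q$ errs with probability at least $1/4$. Taking the sign of $\hat f_n(x)$ as the estimate shows that the average squared error is at least $c_0^2\varepsilon_Q^2/4$ at every central point $x$ of such a cube. By convexity of the norm, one of the instances being averaged has

$$L_n\ge c\,\|\varepsilon_{\mathcal T}^2\,\mathbb I_E\|_p. \tag{9}$$

Let $N_Q$ be the number of trials spent on options of $Q$.

**Lemma 7.** *Fix $Q\in\mathcal T$ and $\mu>0$, and suppose that $\omega_Q$ affects only the observations in $Q$. Declare some observations in $Q$ to be revealing, according to their option, their value and the environment. Assume the following.*

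*(i) Given $\omega$, a revealing observation occurs with probability at most $10\,\mathbb E[N_Q\mid\omega]/\mu$.*

*(ii) Replace every revealing value by one common symbol. Then, for each environment and option, the Kullback–Leibler divergence between the laws of an observation under $\omega_Q=1$ and $\omega_Q=-1$ is at most $2/\mu$.*

*If $\mathbb E[N_Q]\le\mu/100$, then every estimate of $\omega_Q$ errs with probability at least $0.3$.*

*Proof.* Let $\mathbb P_\pm$ be the laws given $\omega_Q=\pm1$. Then $\mathbb E_+[N_Q]\le\mu/50$.

Adjoin to the history the environment, the other signs and the learner's randomness. Stop the history at the first revealing observation, recording only the common symbol. By the chain rule, the two stopped laws have divergence at most $2/50$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/50}$.

Undoing the stopping adds at most the $\mathbb P_+$-probability of a revealing observation, which is at most $1/5$. The total variation distance is thus below $0.4$, and the claim follows. □

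*Proof (Theorem 1(b)).* Take $\mathcal T$ from Lemma 6.

We start with the upper bound. If $R\ge c$, it follows from $L_n\le C$. Otherwise, Lemma 1(iii) shows that $m(\mathcal T^+)$ grows by a factor of at most three on $\mathcal U(v,\mathcal T)$. The bound then follows from Lemma 6(iii) and Proposition 1.

For the lower bound, let $g_Q:[0,1)\to[0,\infty)$ be the right-continuous quantile function of $U_Q$. Rescale the last coordinate of the options of $Q$ to $[0,1)$, and cut this range into $J$ equal intervals. This divides the options of $Q$ into $J$ *slabs*. Permute the intervals uniformly at random and then apply $g_Q$, independently for each $Q\in\mathcal T$. The result is a random shuffle $\tilde v$ of $v$.

At an option of $Q$ with $\tilde v=u$ and $f_\omega=a$, the observation has the following law.

- In the Gaussian model, it is normal with mean $a$ and variance $u$.
- In the bounded model, put $\bar u=\max(u,\varepsilon_Q)$. The observation equals $\pm1$ with probabilities $(\bar u\pm a)/2$, and it equals $0$ otherwise. Its variance $\bar u-a^2$ is within $\varepsilon_Q$ of $u$.

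All these instances belong to $\mathcal U(v,\mathcal T)$.

Consider also the *ideal* environment, in which $u$ is constant on each slab and the values on different slabs are independent copies of the respective $U_Q$. Appendix B shows that, for large $J$, the probabilities of all events concerning the signs and the learner's output differ by at most $0.05$ between the two environments. By (9) and Lemma 6(ii), it therefore suffices to verify the assumptions of Lemma 7 in the ideal environment, with $\mu=m_Q$.

Put $s=m_Q\varepsilon_Q^2/2$, so that $\Lambda_Q(s)\ge m_Q/2$ by Lemma 1(i). Call a slab *quiet* if its value is at most $s$.

*Gaussian noise.* Declare all observations from quiet slabs revealing. The other observations have divergence at most $2a^2/s\le2/m_Q$. A newly visited slab is quiet with probability $1/\Lambda_Q(s)\le2/m_Q$. Both assumptions hold.

*Bounded noise.* Here $2/\varepsilon_Q\le m_Q\le3/\varepsilon_Q^2$, where the upper bound comes from taking the threshold $1$ in (1). Hence $\varepsilon_Q\le s\le3/2$.

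Declare the nonzero observations from quiet slabs revealing. Their probability does not depend on the sign, so quiet slabs contribute no divergence. In the other slabs $\bar u>s$, and the divergence is

$$|a|\log\frac{\bar u+|a|}{\bar u-|a|}\le\frac{2a^2}{\bar u-|a|}\le\frac{\varepsilon_Q^2}{s}=\frac2{m_Q}.$$

To verify assumption (i), fix one slab. Condition on the signs, on the learner's randomness, and on the values and noise variables of all other slabs. Let $t$ be the number of visits that this slab would receive in $n$ trials if it always returned $0$. The number $t$ is determined by the conditioning.

The slab gives a revealing observation with probability at most $\mathbb P(U_Q\le s)\min(1,ts)$. Its expected number of visits is at least

$$\mathbb E\left[\frac{1-(1-\bar u)^t}{\bar u}\right]\ge\frac12\,\mathbb E\big[\min(t,1/\bar u)\big]\ge\frac12\min(1,ts)\,\mathbb E\left[\frac1{\max(U_Q,s)}\right].$$

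Since $\max(U_Q,s)\le3/2$, the last expectation is at least $2/5$ of the numerator of $\Lambda_Q(s)$. So the probability of a revealing observation is at most $5/\Lambda_Q(s)\le10/m_Q$ times the expected number of visits. Averaging over the conditioning, with $\omega$ fixed, and summing over the slabs gives assumption (i). □

## 5. Illustration

In this section we evaluate (2) for some classes of variance functions. This proves Theorems 2 and 3.

### 5.1. Faster rates: proof of Theorem 2

*Part (a).* Let $\Sigma^2=\int v$. Take $s=2\mathbb E[U_Q]+b\varepsilon_Q+\varepsilon_Q^2$ in (1). Markov's inequality gives

$$m_Q\le3+3b/\varepsilon_Q+2\,\mathbb E[U_Q]/\varepsilon_Q^2 .$$

Using uniform partitions in Theorem 1(a), we obtain in both noise models

$$L_n\le C\Big((\Sigma^2/n)^{2\beta/(2\beta+d)}+b\,n^{-2\beta/(\beta+d)}+n^{-2\beta/d}\Big). \tag{10}$$

This is the nonparametric counterpart of the loss $\Sigma^2/n$ in [2], and it gives the claimed upper bound. Theorem 1(b) with $v\equiv1$ gives the matching lower bound.

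For a passive learner, take the uniform partition of side $h$. Some cube $Q$ has $\mathbb E[N_Q]\le nh^d$. Put $v=h^{-d}$ on $Q$ and $v=0$ elsewhere. Lemma 7 applies with no revealing observations and $\mu=h^{-2\beta-d}$, provided that $h^{2\beta+2d}\le1/(100n)$. The largest such dyadic $h$ in (9) gives the claim.

*Part (b).* For $s\le1$ we have $\Lambda_Q(s)\le2s^{-\alpha-b}$. Taking $s=\varepsilon_Q^{2/(\alpha+b+1)}$ gives $m_Q\le3h_Q^{-\nu}$. The upper bound follows by using uniform partitions.

For optimality under Gaussian noise, take $v=z_{d'}^{1/\alpha}$. Then $m_Q\ge h_Q^{-\nu}$. In any feasible partition, cubes of side at least $cn^{-1/(\nu+d)}$ must cover half the volume, so $R(v,An)\ge cn^{-2\beta/(\nu+d)}$. The shuffles used in Section 4.4 act only on $z_{d'}$, and so they stay in the class.

For the passive lower bound, let $\Theta$ be uniform on $[0,1)$ and put

$$v=c_1\big((z_1+\Theta)\bmod1\big)^{1/\alpha}.$$

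Let the observations be $f_\omega(x)+\sqrt v\,\xi$, with $f_\omega$ built on the uniform partition of side $h$. In the Gaussian model, $\xi$ is standard normal. In the bounded model, $\xi$ has mean zero, variance one and a compactly supported density of finite Fisher information, such as a rescaled $\cos^2$ density. For small $c_1\le1$, these instances belong to the class.

Condition on $\Theta$, the design and the other signs. The squared Hellinger distance between the laws under $\omega_Q=\pm1$ is at most $Ch^{2\beta}\sum1/v(o)$, where the sum is over the trials in $Q$. Since $\alpha>1$ and the design is independent of $\Theta$, this has expectation at most $Ch^{2\beta}\,\mathbb E[N_Q]$.

At least half of the cubes have $\mathbb E[N_Q]\le2nh^d$. If $h$ is a small multiple of $n^{-1/(2\beta+d)}$, then the total variation distance is at most $1/2$ for all these cubes, and (9) applies. □

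### 5.2. Comparison with known variances: proof of Theorem 3

Let $R^*$ be the value of (2) at $N=An$ with $m_Q^*$ in place of $m_Q$. The numbers $m_Q^*$ can only increase on passing to a subcube, so Lemma 6 applies to them.

Lemma 7 also applies, with $v$ fixed and $\mu=m_Q^*$. Declare every observation in $Q$ revealing if $\inf_Qv\le\varepsilon_Q^2$, and none otherwise. By (9),

$$L_n^*(v)\ge cR^*. \tag{11}$$

*Part (a).* Apply Lemma 2 to $v$, with smoothness $\gamma$, depth $k_1=k_0(d,\gamma)$ and all $y_i=0$. This gives

$$\sup_Qv\le C\big(h_Q^\gamma+\max_B\inf_Bv\big),$$

where $B$ ranges over the subcubes of $Q$ at depth $k_1$. Since $h_Q^\gamma\le\varepsilon_Q^2$, we get

$$m_Q\le1+\varepsilon_Q^{-2}\sup_Qv\le C\max_Bm_B^* .$$

Because $L_n\le C$, we may assume that $R^*$ is below a small constant. It is then attained by a partition $\mathcal T$ all of whose cubes have level at least $k_1$.

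Let $\mathcal T'$ consist of the maximal cubes among the ancestors, by $k_1$ generations, of the cubes of $\mathcal T$. Then $\|\varepsilon_{\mathcal T'}^2\|_p\le CR^*$. By maximality, every depth-$k_1$ subcube of a cube of $\mathcal T'$ contains a cube of $\mathcal T$. Hence $m(\mathcal T')\le Cn$. Proposition 1 and (11) prove (a).

For the remaining parts, let $\gamma<2\beta$. Given a dyadic side $h$, let $H$ be the largest power of two not exceeding $h^{-(2\beta-\gamma)/(2\beta+\gamma+d)}$. Then $Hh\le1$ and

$$cH^d\le\frac{(h/H)^\gamma}{(Hh)^{2\beta}}\le CH^d. \tag{12}$$

*Part (b).* By the definition of $L_n^*(v)$, it suffices to treat large $n$. Choose $h$ with $h^{-d}\le n<(2/h)^d$. In each cube of side $h$, independently choose one of its $H^d$ subcubes of side $h/H$ uniformly at random, and call it a *hole*. Put

$$v=c_1(h/H)^\gamma\Big(1-\sum_{\text{holes }B}\varphi_B\Big).$$

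For small $c_1$ we have $v\in\mathcal V^\gamma$. A learner who knows $v$ observes $f$ without noise at the center of each hole. By Lemma 2, $L_n^*(v)\le Ch^{2\beta}$.

Now build $f_\omega$ on the uniform partition of side $c_2Hh$, where $c_2$ is a small power of two. For large $n$ this side is at least $h$. Declare the observations in holes revealing.

Fix one cube of side $h$, and condition on everything except the position of its hole. Let $t\le H^d$ be the number of its subcubes that would be visited if it had no hole. The hole is hit with probability $t/H^d$, and the expected number of visits to the cube is at least $t/2$.

Together with (12), this verifies the assumptions of Lemma 7 with $\mu=c_3H^d$, where $c_3$ does not depend on $c_2$. The sum of $\mu$ over the partition is $c_3c_2^{-d}h^{-d}$, which is at least $200n$ for small $c_2$. So at least half of the cubes have $\mathbb E[N_Q]\le\mu/100$. By (9), some instance has $L_n\ge c(Hh)^{2\beta}$. Since $H^{2\beta}\ge cn^\rho$, this proves (b).

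*Part (c).* Write $R^*=h^{2\beta}$. We may assume that $h<1$. The cubes $B$ of side $h$ then satisfy $\sum_Bm_B^*\le An$, and in particular $h\ge(An)^{-1/d}$.

Since $v\ge0$ and $\gamma\le2$,

$$v(x+y)\le v(x+y)+v(x-y)\le2v(x)+C\|y\|^\gamma .$$

So each $B$ contains a subcube of side $h/H$ on which $v\le2\inf_Bv+C(h/H)^\gamma$.

Let $Q$ have side $Hh$, and let $a_Q$ be the average of $\inf_Bv$ over the cubes $B\subseteq Q$. At least half of these cubes have $\inf_Bv\le2a_Q$. With $s=4a_Q+C(h/H)^\gamma$, we thus have $\mathbb P(U_Q\le s)\ge H^{-d}/2$. By (12),

$$m_Q\le CH^d+4a_Q/(Hh)^{2\beta}\le C\sum_{B\subseteq Q}m_B^* .$$

Proposition 1 and (11) now give

$$L_n\le C(Hh)^{2\beta}\le CH^{2\beta}L_n^*(v)\le Cn^\rho L_n^*(v).\qquad\square$$

## 6. Related Work

For finitely many options, the analysis of [2] was developed further by Carpentier et al. [8] and by Aznag, Cummings and Elmachtoub [3, 4]. The latter also consider $p$-norms of the vector of errors and prove lower bounds. Linear models with parametric variance functions are treated in [10, 19].

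In nonparametric regression with homoscedastic noise, Castro, Willett and Nowak [9] showed that active learning does not improve the minimax rate over Hölder classes. The faster rates in [9], and those of Bull [7], come from spatial inhomogeneity of the regression function. In Theorem 2 the function class is an ordinary Hölder ball, and the gain comes from the noise.

The closest nonparametric work is that of Efromovich [11], who obtains asymptotically sharp sequential designs for integrated squared error under regularity assumptions on the noise level. Variance-dependent sampling rules for particular estimators appear in [12, 17]. These methods estimate a sampling density. Theorem 1 gives up the sharp constant, but it holds for every sample size and every measurable variance function, and it accounts for the search for quiet options. We know of no earlier characterization of this kind.

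Several ingredients have precedents.

- Looking for a good option in a random reservoir is the subject of infinitely-armed bandits [5, 14].
- Slowly moving thresholds were used by Grossman and Moshkovitz [13] to find a biased coin.
- Sharing time between randomized runs of unknown length is a standard device; see Luby, Sinclair and Zuckerman [15].
- The cost $\sigma^2/\varepsilon^2+1/\varepsilon$ of estimating one bounded mean, which is the constant-variance case of (1), is known; see [16].
- Comparing an algorithm with competitors that know the instance up to a permutation is called order-oblivious instance optimality in [1].
- The reduction to independent signs is Assouad's method [18].

## 7. Conclusions and Future Work

For Hölder regression with Gaussian or bounded noise, we determined the local minimax loss of active learning, up to a constant factor, for every variance function. A single incremental algorithm attains it. The variance of an option, which governs the finite problem, is replaced by the quantity $m_Q$, which balances the cost of searching against the cost of averaging. Heteroscedasticity can make active learning faster in rate than passive learning. For Gaussian noise, unknown variances cost only a constant factor, uniformly over $\mathcal V^\gamma$, exactly when $\gamma\ge2\beta$.

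Several questions remain. Our constants are large, and we do not obtain the asymptotically exact loss that is available for finitely many options. The algorithm needs to know $\beta$. Since it concentrates its observations on a few points per cell, designs for different values of $\beta$ may be hard to combine, and the price of adapting to $\beta$ is open. So is the exact exponent in Theorem 3 outside the range of part (c). For $2<\gamma<2\beta$, a search that exploits the smoothness of $v$ may do better than random search.

## A. Bounds for the variance estimates

*Proof (Lemma 3).* Write $W=(Y-Y')^2/2$, so that $\mathbb E[W]=u$. The averages $\bar W_t$ form a nonnegative reverse martingale, and Doob's maximal inequality gives (i).

For Gaussian noise, $W$ is $u$ times a $\chi_1^2$ variable, and (ii) is the usual chi-square tail bound [6]. For bounded noise, $0\le W\le2$ and $\mathrm{Var}[W]\le2u\le2K_0s$. Bernstein's inequality [6] bounds the probability in (ii) by

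$$2\exp\left(-\frac{t\delta^2s^2}{4K_0s+4\delta s/3}\right).$$

Since $s\ge1/\ell$, this gives (ii).

For (iii), put $\theta=1/(2s\ell)$. In both models,

$$\mathbb E\big[e^{-\theta W}\big]\le(1+\theta u)^{-1/2}.$$

For Gaussian noise, the left-hand side equals $(1+2\theta u)^{-1/2}$. For bounded noise we have $\theta W\le1$, so the left-hand side is at most $1-\theta u/2\le(1+\theta u)^{-1/2}$.

Take $K_0=2e^{12}$. Since $\theta s\le1/2$, convexity gives $e^{24\theta s}\le1+K_0\theta s\le1+\theta u$. Therefore

$$\mathbb P(\bar W_t\le6s)\le e^{6\theta st}(1+\theta u)^{-t/2}\le(1+\theta u)^{-t/4}.\qquad\square$$

## B. Comparing the shuffled and ideal environments

Fix $Q\in\mathcal T$. For each of the $J$ intervals, take the supremum of the total variation distance between two observation laws that have the same mean and have parameters $g_Q(y)$ and $g_Q(y')$, with $y,y'$ in that interval. Let $\Delta_{Q,J}$ be the average of these $J$ numbers.

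The function $g_Q$ is monotone. So almost every $y$ is either an interior point of $\{g_Q=0\}$ or a continuity point at which $g_Q>0$. By dominated convergence, $\Delta_{Q,J}\to0$ as $J\to\infty$, in both noise models.

In the shuffled environment, we may draw the interval assigned to a slab when that slab is first visited. These draws are made without replacement. They can be coupled with draws made with replacement, except on an event of probability at most $n^2/J$. Giving each slab the value of $g_Q$ at a uniform point of the interval drawn with replacement produces the ideal environment.

At most $n$ slabs are visited, each at most $n$ times. The two histories can therefore be coupled, with the same signs and the same randomness of the learner, so that they differ with probability at most

$$n^2/J+n^2\max_{Q\in\mathcal T}\Delta_{Q,J}.$$

This bound tends to zero as $J\to\infty$, and it does not depend on the learner.
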